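# Selective MPC Below the Leakage Floor: Rounds versus Dummies with an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective multi-party computation collects key-value data over anonymous channels, discards none of it, and hides each client's participation with pure differential privacy. Its leakage cannot be made arbitrarily small: with $\ell$ computation nodes, of which $c$ collude, one round of collection leaks at least $\ln(\ell/(\ell-c))$. In this work, we determine when additional rounds remove this floor and what removing it costs. We consider semi-honest, computationally unbounded adversaries, no trusted party or setup, and a public bound $m$ on the number of clients. All clients run the same program, and absent clients send nothing.

If $c<\ell/2$, two rounds achieve every leakage $\epsilon>0$ with exact totals. Suppose also that the adversary may collude with all other clients. For fixed $\ell$, small $\epsilon$, and $m\ge\epsilon^{-1}\ln^2(1/\epsilon)$, the optimal expected number of dummies is then $\Theta(mR\,\epsilon^{-1/(R-1)})$ with $2\le R\le\ln(1/\epsilon)$ rounds, and $\Theta(m\log(1/\epsilon))$ with any larger number. If $c\ge\ell/2$, no number of rounds goes below the floor.

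## 1 Introduction

Secret sharing hides the contents of a telemetry report, but a server can still count the reports it receives. This matters when sending a report is itself sensitive, for example when only affected devices report a fault. The usual remedy is to add dummy reports. Padding only increases a count, so the padded count bounds the true one from above. For this reason, padding mechanisms typically offer approximate differential privacy (DP) [3, 12].

Humphries, Akhavan Mahdavi, Veitch, and Kerschbaum [11] obtain pure DP without dropping any data. In their *selective MPC*, each report goes to a random subset of the computation nodes, so no node can be sure it has seen every report. They point out an unusual limitation. Their leakage bound stays above $0.48$ however many dummies or nodes are used, and they suggest a tighter analysis as a way to lower it.

A tighter analysis cannot remove the floor. Every client must contact some node, and a short argument (Section 4) then shows that any one-round protocol leaks at least
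$$\epsilon_0=\ln\frac{\ell}{\ell-c}.$$
The same obstacle seems to apply to longer protocols, because a client's first message still has to go somewhere.

In this paper, we show that the obstacle can be overcome. A small random sample of clients sends an empty message one round early. The nodes count these messages in secret and reduce their later padding accordingly. We choose the reduction so that a client who might have been sampled removes, in distribution, as much traffic as it adds. The adversary's view is then almost independent of the client's presence, even on the most unlikely outcomes.

To state the cost, define
$$\psi(R,\epsilon)=\hat R\,\epsilon^{-1/(\hat R-1)},\qquad \hat R=\min\{R,\lceil\ln(1/\epsilon)\rceil\}.$$
Our contributions are the following. They hold in the semi-honest, information-theoretic model of Section 3, with constants depending on $\ell$.

- **Arbitrarily small pure leakage.** If $c<\ell/2$, two rounds suffice for every $\epsilon>0$. Totals are exact, and no trusted dummy generator is needed.
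- **A tight trade-off.** If $c<\ell/2$, $\epsilon$ is small, and $m\ge\epsilon^{-1}\ln^2(1/\epsilon)$, the optimal number of dummies is $\Theta(m\,\psi(R,\epsilon))$ for every $R\ge2$. The lower bound uses collusion with other clients, which the security model of [11] permits.
- **A linear cost everywhere below the floor.** Every fixed $\epsilon<\epsilon_0$ requires $\Omega(m)$ dummies, even without colluding clients.
- **Necessity of an honest majority.** If $c\ge\ell/2$ and there is no trusted party or setup, every exact protocol leaks at least $\epsilon_0$.

## 2 Preliminaries

### 2.1 Differential Privacy

We write $u\in e^{\pm\eta}v$ for $e^{-\eta}v\le u\le e^{\eta}v$. A mechanism $M$ is $\epsilon$-DP [5] if $\Pr[M(X)\in T]\in e^{\pm\epsilon}\Pr[M(X')\in T]$ for all neighbouring datasets $X,X'$ and all events $T$. The same relation then holds for the expectation of any non-negative function of the output. All distributions in this paper are discrete.

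### 2.2 Inverse Sampling

Toss a coin with heads probability $r$ until $a\ge1$ heads appear [10]. The number of tosses equals $x\ge a$ with probability
$$N_a(x)=\binom{x-1}{a-1}r^a(1-r)^{x-a}.$$
For a sum of independent such variables, the parameters $a$ add. For $x\ge a\ge2$ and $\varphi=(a-1)/(x-1)$,
$$r\,N_{a-1}(x-1)=\varphi N_a(x),\qquad (1-r)\,N_a(x-1)=(1-\varphi)N_a(x).\tag{1}$$

### 2.3 Secure Multi-party Computation

We use the theorem of Ben-Or, Goldwasser, and Wigderson [2]: over private channels, $\ell$ parties can compute any finite function with perfect privacy against $c<\ell/2$ semi-honest parties. As usual, the computation may keep a secret-shared state between calls and sample from finite distributions with rational probabilities.

## 3 Problem Statement

### 3.1 Notation

There are $n$ keys, $\ell$ computation nodes, and a collusion threshold $1\le c<\ell$. A dataset has at most $m$ clients, and $m$ is public. Each client holds between one and $\lambda$ key-value pairs, with distinct keys and bounded integer values.

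### 3.2 System Architecture

Data is collected in $R$ rounds. Round $i$ has three steps.

1. The nodes interact arbitrarily over private channels and post a public *bulletin* $b_i$.
2. Each client and each node sends a finite multiset of addressed messages through an anonymous channel.
3. Each node receives the multiset addressed to it.

A client's messages depend on its input, its coins, and the bulletins so far. Anonymous messages sent by nodes are *dummies*. The *cost* of a protocol is the expected number of dummies, maximized over datasets. Our protocol needs no bulletins, but our lower bounds allow them.

### 3.3 Assumptions

- **Silent absence.** A client outside the dataset sends nothing. If all $m$ potential clients were always online, they could simply share zero when they have no data.
- **No setup.** All parties have independent coins, all clients run the same program, and there is no trusted party.
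- **Trust model.** Parties follow the protocol. The adversary is computationally unbounded and does not observe deliveries to honest nodes.

**Definition 1.** A protocol is *exact* if the joint view of all nodes always determines the frequency and the sum of values of every key.

**Definition 2.** A protocol is *$(\epsilon,c)$-private* if the following holds for every set $C$ of at most $c$ nodes and every dataset with fewer than $m$ clients. Consider the view of $C$ together with the messages sent by each of these clients. Adding one more client changes the probability of every outcome by a factor in $e^{\pm\epsilon}$.

As in [11], $\epsilon$ measures the leakage of data collection. Publishing noisy statistics afterwards has its own budget.

## 4 Preliminary Solutions

*One round.* Fix a client input. Given the bulletins, let $\sigma_i$ be the probability that the client sends something in the first $i$ rounds. Call a bulletin sequence *possible* if it has positive probability with no clients. In a private protocol, no other sequence occurs on any dataset.

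The next lemma is elementary. Its second part uses the generating function argument of Ghazi et al. [7].

**Lemma 3.** *In an exact $(\epsilon,c)$-private protocol, every possible bulletin sequence has $\sigma_R=1$ and $\sigma_1\le(\ell/c)(1-e^{-\epsilon})$. In particular, $R=1$ forces $\epsilon\ge\epsilon_0$.*

*Proof.* If $\sigma_R<1$, some joint view of the nodes occurs both with no clients and with one client. This contradicts exactness.

Now fix $b_1$, a set $C$ of $c$ nodes, and $0<x<1$. Let $Z$ count the messages that $C$ receives in round 1. Adding a client that sends $Z'$ messages to $C$ multiplies $\mathbb E[x^Z\mid b_1]$ by $\mathbb E[x^{Z'}\mid b_1]$, so this factor is at least $e^{-\epsilon}$. Letting $x\to0$ gives $\Pr[Z'>0\mid b_1]\le1-e^{-\epsilon}$. The average of the left side over $C$ is at least $\sigma_1c/\ell$. ∎

*Two rounds with a trusted helper.* Suppose each client tosses a coin with heads probability $r$ and, on heads, sends an empty *ping* to a helper. In the second round, every client uploads its data. The helper continues the clients' sequence of tosses until it contains $m+1$ heads, and sends one dummy upload for each of its own tosses. The total number of uploads has distribution $N_{m+1}$, whatever the number of clients.

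Removing the helper raises two problems. First, whoever sends dummies learns how many it sends. We therefore split the required number of heads into bounded integer shares that satisfy pure DP.

Second, pure DP must cover the event that a node receives so few pings that it knows the target did not ping it. On this event the compensation fails. We therefore use $c+1$ ping inboxes, and the nodes secretly select one whose count is uninformative.

## 5 Protocol Description

Assume $c<\ell/2$. We use only $2c+1$ nodes, so we take $\ell=2c+1$ in the protocol and its analysis.

### 5.1 Parameters

Given $0<\epsilon\le1$ and $R\ge2$, set
$$\delta=\frac{\epsilon}{16c},\qquad r=\frac{\delta^{1/(R-1)}}4,\qquad \mu=\frac1{1+cr^{R-1}},\qquad s=\mu r^{R-1}.$$
Note that $\mu=1-cs$. Choose $\eta$ between $\epsilon/(8(R+2))$ and $\epsilon/(4(R+2))$ such that $e^\eta$ is rational. Let $W$ be the least multiple of 16 with
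$$W\ge16m\qquad\text{and}\qquad W\ge\frac{16}{\eta}\Big(c+\ln\frac2\delta\Big).$$
Put $Y=\ell W/2$, and let $I$ be the set of integers within $W/4$ of $Y$. For $y\in I$, let $\mathsf{Split}(y)$ be the uniform distribution on vectors in $\{0,\dots,W\}^\ell$ with sum $y$.

### 5.2 Data Collection Phase

A client encodes its data as a vector containing a flag and a value for each key. An *upload* consists of $c+1$ additive shares of this vector, sent to nodes $1,\dots,c+1$. The modulus is large enough to represent all totals. A dummy upload shares the zero vector.

> **Protocol 1.**
>
> **Clients.** A client makes one random choice. For each $j\in\{1,\dots,c+1\}$, with probability $s$ it starts in round 1 by pinging node $j$. For each $t\in\{2,\dots,R\}$, with probability $\mu(1-r)r^{R-t}$ it starts in round $t$. From its starting round onward, it pings node 1 in each of the rounds $2,\dots,R-1$ and uploads in round $R$.
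>
> **Round 1.** Independently for each inbox $j\le c+1$:
> 1. The MPC samples a secret $E_j\in I$ with $\Pr[E_j=y]\propto e^{-2\eta|y-Y|}$. It samples $a\sim\mathsf{Split}(E_j)$ and gives $a_\nu$ to node $\nu$.
> 2. Node $\nu$ samples $u_\nu\ge0$ with $\Pr[u_\nu=u]=2^{-u-1}$ and sends $a_\nu+u_\nu$ dummy pings to node $j$.
> 3. The MPC computes the number $k_j$ of real pings at node $j$. The inbox is *usable* if $|k_j+E_j-Y|\le W/8$.
>
> The MPC lets $J$ be the first usable inbox and sets $\kappa=k_J$. If there is none, it sets $J=\bot$ and $\kappa=0$. These values remain secret.
>
> **Round $i=2,\dots,R$.** Let $q_{i-1}$ be the number of clients that started in rounds $2,\dots,i-1$.
> 1. The MPC samples $a^{(i)}\sim\mathsf{Split}(Y-q_{i-1}-\kappa)$ and gives $a^{(i)}_\nu$ to node $\nu$.
> 2. Node $\nu$ tosses a coin with heads probability $r$ until it has seen $a^{(i)}_\nu$ heads. For each toss, it sends a dummy ping to node 1 if $i<R$, and a dummy upload if $i=R$.

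The client's probabilities sum to $(c+1)s+\mu(1-r^{R-1})=1$.

To count real pings, the nodes input their numbers of received and sent pings modulo $m+1$. This gives each $k_j$. It also gives $q_i$, which is the number of real pings in round $i$ minus $\sum_jk_j$. The MPC therefore computes a finite functionality, although the numbers of dummies are unbounded.

### 5.3 Multi-party Computation Phase

Each node adds up the shares it received in round $R$.

*Correctness.* Every client uploads exactly once, and dummy uploads sum to zero. The nodes thus hold additive shares of every frequency and every sum of values. They can now compute noisy frequencies and means as in [11].

## 6 Privacy

**Theorem 4.** *Let $c<\ell/2$, $m\ge1$, $R\ge2$, and $0<\epsilon\le1$. Protocol 1 is exact and $(\epsilon,c)$-private. Its cost is*
$$O_c\Big(R\,\epsilon^{-1/(R-1)}\big(m+R\epsilon^{-1}\ln(2/\epsilon)\big)\Big).$$
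*Each client sends one upload and, in expectation, fewer than one ping.*

The proof is in Appendix A. By (1), the contributions of a new client's possible starting rounds telescope to a likelihood ratio close to one. The delicate case is $J=\bot$. This case is rare, but later observations could make it likely from the adversary's point of view. We show that, for every view, it is either still unlikely or almost harmless.

## 7 Lower Bounds

The results of this section apply to every protocol in the model of Section 3. Messages may have any length, clients may send cover traffic of their own, and bulletins may depend on the data.

**Theorem 5.** *For every $\ell\ge2$ there are constants $\alpha,\epsilon_1,m_1>0$ such that the following holds for all $c\ge1$, $R\ge2$, $0<\epsilon\le\epsilon_1$, and $m\ge m_1$. Every exact $(\epsilon,c)$-private $R$-round protocol sends at least $\alpha\,m\,\psi(R,\epsilon)$ dummies in expectation on the empty dataset.*

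The proof, in Appendix B, shows that compensation is unavoidable. If a client is likely to add traffic during some period, then some legitimate client behaviour must suppress dummies during that period. Colluding clients can exercise such behaviour $m$ times, so there must be many dummies to suppress.

**Theorem 6.** *Fix $\ell$, $c$, and $\epsilon<\epsilon_0$. Every exact $(\epsilon,c)$-private protocol sends $\Omega(m)$ dummies in expectation on the empty dataset, uniformly in $R$. This holds even if the adversary does not see the messages of other clients.*

Thus a bound on the population is needed to go below the floor. So is an honest majority.

**Theorem 7.** *If $c\ge\ell/2$, every exact $(\epsilon,c)$-private protocol has $\epsilon\ge\epsilon_0$, for every $R$ and even for $m=1$.*

We prove Theorems 6 and 7 in Appendix C.

## 8 Evaluation

Uploads in Protocol 1 have length linear in $n$. The protocol of [11] keeps messages short by sending keys in the clear, and our results cover this setting too. Call a protocol *key-revealing* if every anonymous message is labelled with a key and clients use only the labels of keys they hold.

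**Corollary 8.** *Fix $\ell$ and $c<\ell/2$. Let $\epsilon$ be sufficiently small, $m\ge\epsilon^{-1}\ln^2(1/\epsilon)$, and $R\ge2$. The optimal cost of an exact $(\epsilon,c)$-private $R$-round protocol is $\Theta(m\,\psi(R,\epsilon))$. For fixed $\lambda$, the optimal cost among key-revealing protocols is $\Theta(nm\,\psi(R,\epsilon))$.*

*Proof.* For the first statement, combine Theorem 5 with Theorem 4 applied to $\hat R$ rounds.

For the second upper bound, run an independent instance of Protocol 1 for each key, with leakage $\epsilon/\lambda$. A client joins at most $\lambda$ instances. Each message contains a key and at most one share of a flag and of a value.

For the second lower bound, repeat Appendix B with clients that hold only key $k$, counting only messages labelled $k$. These bounds all concern the empty dataset, so they add over $k$. ∎

Table 1 compares the key-revealing version with earlier work.

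| | Rounds | Guarantee | Keeps all data | Dummies per key |
|---|---|---|---|---|
| One-sided padding [3, 12] | 1 | $(\epsilon,\delta)$, any $\epsilon$ | yes | $O(\epsilon^{-1}\log(1/\delta))$ |
| Selective MPC [11] | 1 | pure, bound above $0.48$ | yes | $O(1)$ |
| Sampling and dummies [13] | 1 | pure, any $\epsilon$ | no | independent of $m$ |
| This work | 2 | pure, any $\epsilon$ | yes | $\Theta(m/\epsilon)$ |
| This work | 3 | pure, any $\epsilon$ | yes | $\Theta(m/\sqrt\epsilon)$ |
| This work | $\ge\ln(1/\epsilon)$ | pure, any $\epsilon$ | yes | $\Theta(m\log(1/\epsilon))$ |

*Table 1: Comparison for $\lambda=1$. Our dummy counts assume the hypotheses of Corollary 8.*

## 9 Discussion

*The cost of pure privacy.* Our results separate two limitations of selective MPC. With an honest majority, the floor on its leakage comes from using a single round. Its small number of dummies, however, cannot be kept below $\epsilon_0$. The per-key argument of Corollary 8 also applies to Theorem 6, so a key-revealing protocol with fixed $\epsilon<\epsilon_0$ needs $\Omega(nm)$ dummies. This is the order of the full padding solution that [11] set out to avoid.

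*Limitations.* Our evaluation is theoretical, and we have not optimized the dependence on $\ell$ or the size of the MPC. We do not treat malicious parties. Theorem 7 relies on unbounded adversaries and on the absence of a trusted dummy generator. Without colluding clients we prove only Theorem 6, and we leave open the optimal dependence on $\epsilon$ in that case.

## 10 Related Work

*Differentially private padding.* Dummies protect traffic counts in Vuvuzela [14], access patterns in the work of Mazloom and Gordon [12], and the servers' views in the histogram protocol of Bell et al. [1]. Case et al. [3] study non-negative noise and explain why it leads to approximate DP. Feldman et al. [6] mask batch sizes with data-independent dummies and analyze the resulting amplification. The closest work to ours is that of Humphries et al. [11], from which we take the architecture and the idea of contacting a random node under geometric cover. Murakami et al. [13] reach every pure $\epsilon$ by letting a shuffler discard reports, which introduces sampling error. We know of no earlier protocol that achieves arbitrarily small pure leakage while keeping every report and letting absent clients stay silent.

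*Techniques.* Pure DP protocols in the shuffle model [7, 8] compute noisy sums over a known number of users. We borrow the use of generating functions for lower bounds from [7]. Negative binomial noise appears in [9] as data-independent noise, whereas we use it as a stopping rule in the manner of Haldane's inverse sampling [10]. Secret sharing over the integers with statistical privacy is well known [4]. Our shares must be bounded and satisfy a pointwise guarantee, which is where we use the honest majority beyond the MPC itself.

## 11 Conclusion

With a bounded population and semi-honest nodes, exact data collection can hide participation with arbitrarily small pure leakage precisely when a majority of the nodes is honest. One extra round of empty messages is enough. For large populations, further rounds reduce the overhead per potential client from $1/\epsilon$ to $\log(1/\epsilon)$. Against colluding clients, this trade-off is optimal up to constants.

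## Appendix A: Proof of Theorem 4

We may enlarge the coalition $C$ to exactly $c$ of the $2c+1$ nodes. By Section 2.3, we may also replace the MPC with its ideal functionality. We write $|a_C|$ for the sum of the coalition's shares.

### A.1 The shares

**Lemma 9.** *Let $w(a_C\mid y)$ be the probability that $C$ receives $a_C\in\{0,\dots,W\}^C$ under $\mathsf{Split}(y)$. It is positive for all $y\in I$. If $y,y+1\in I$, then $w(a_C\mid y+1)\in e^{\pm\eta}w(a_C\mid y)$.*

*Proof.* Let $U_h(x)$ count the vectors in $\{0,\dots,W\}^h$ with sum $x$. Then
$$w(a_C\mid y)=U_{c+1}(y-|a_C|)\,/\,U_{2c+1}(y).$$
In both counts the argument lies in $[W/4,\,hW-W/4]$, which proves positivity.

Add up all coordinates of all vectors with sum $x+1$. Each positive coordinate arises by incrementing a vector with sum $x$, so
$$(x+1)U_h(x+1)=\sum_{|a|=x}\ \sum_{\nu:a_\nu<W}(a_\nu+1)\le(x+h)U_h(x).$$
Hence $U_h(x+1)\le e^{4(h-1)/W}U_h(x)$ in this range. The symmetry $U_h(x)=U_h(hW-x)$ gives the same bound in the other direction. The ratio in the lemma therefore lies in $e^{\pm12c/W}$, and $12c/W\le\eta$. ∎

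### A.2 One inbox

For inbox $j$, the coalition observes $a_C$ and $u_C$, and also the number of pings if $j\in C$. Fix such an observation. Let $\alpha_j(k)$ be the probability, with $k$ real pings, that it occurs and the inbox is usable. Let $\beta_j(k)$ be the probability that it occurs and the inbox is unusable.

**Lemma 10.** *For $0\le k<m$:*

1. $\alpha_j(k+1)\in e^{\pm3\eta}\alpha_j(k)$;
2. $\beta_j(k+1)\le4\beta_j(k)$;
3. *if $j\notin C$, then $\beta_j(k)\le\delta\,\alpha_j(k)$.*

*Proof.* Let $G(y)=\Pr[E_j=y,\,a_C,\,u_C]$, which vanishes outside $I$. By Lemma 9, one step within $I$ changes $G$ by a factor in $e^{\pm3\eta}$. A step away from $Y$ multiplies $G$ by at most $e^{-\eta}$.

If $j\in C$, let $H(y)$ be the probability of the observed number of pings, given $u_C$ and $k+E_j=y$. If $j\notin C$, let $H=1$. Increasing one honest $u_\nu$ by one halves its probability, so $H(y+1)\le2H(y)$. We have
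$$\alpha_j(k)=\sum_{|y-Y|\le W/8}G(y-k)H(y),\qquad \beta_j(k)=\sum_{|y-Y|>W/8}G(y-k)H(y).$$

(1) Since $m\le W/16$, both $y-k$ and $y-k-1$ lie in $I$ throughout the first sum. The claim follows term by term.

(2) The same comparison covers every non-zero term of $\beta_j(k+1)$ except the one with $y=\max I+k+1$. That term is at most twice the term $y-1$ of $\beta_j(k)$. Thus $\beta_j(k+1)\le(e^{3\eta}+2)\beta_j(k)\le4\beta_j(k)$.

(3) An unusable inbox has $|E_j-Y|>W/16$. Moving such a value $W/16$ steps towards $Y$ is injective and multiplies $G$ by at least $e^{\eta W/16}\ge2/\delta$. Hence $\beta_j(k)\le(\delta/2)(\alpha_j(k)+\beta_j(k))$, which gives the claim. ∎

### A.3 The whole view

Condition on the messages of the other clients, and let $k_j$ and $q_i$ count only these clients. For $i\ge2$, give the coalition the number $x_i$ of pings or uploads in round $i$ that come from honest nodes or from the new client.

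It suffices to analyze the round 1 observations and the pairs $(a^{(i)}_C,x_i)$. Given these, the rest of the view has the same distribution with and without the new client. Indeed, it consists of the coalition's own coins and of upload shares, which are independent and uniform because one recipient is honest.

Fix such a view. Let $P_0$ and $P_1$ be its probabilities without and with the new client. Put
$$h_i=Y-q_{i-1}-|a_C^{(i)}|\ge W/2-m\ge7m,$$
$$\Lambda(\kappa)=\prod_{i=2}^R w\big(a^{(i)}_C\mid Y-q_{i-1}-\kappa\big)\,N_{h_i-\kappa}(x_i).$$
Evaluating $\alpha_j$ and $\beta_j$ at $k_j$, define
$$\omega_J=\alpha_J\prod_{j<J}\beta_j\prod_{j>J}(\alpha_j+\beta_j),\qquad\omega_\bot=\prod_j\beta_j .$$
With $k_\bot=0$, we have $P_0=\sum_J\omega_J\Lambda(k_J)$, where the sum includes $J=\bot$.

We now compute the contribution of a fixed $J$ to $P_1$. Let $\kappa=k_J$. If $\Lambda(\kappa)=0$, then $x_i<h_i-\kappa$ for some $i$, and all the terms below vanish. Otherwise put
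$$\varphi_i=\frac{h_i-\kappa-1}{x_i-1},\qquad\Phi_J=\prod_{i=2}^R\varphi_i\le1 .$$
There are three cases for the new client.

*(a) It starts in round $t\ge2$.* This has probability $\mu(1-r)r^{R-t}$. Earlier rounds are unchanged. In round $t$, the honest nodes account for only $x_t-1$ arrivals. In each later round they account for $x_i-1$ arrivals and need one head fewer. By (1) and Lemma 9, the contribution lies in
$$e^{\pm(R-1)\eta}\,\mu\,(1-\varphi_t)\prod_{i>t}\varphi_i\cdot\omega_J\Lambda(\kappa).$$
The factors $(1-\varphi_t)\prod_{i>t}\varphi_i$ sum over $t$ to $1-\Phi_J$.

*(b) It pings the selected inbox $J\ne\bot$.* This has probability $\mu r^{R-1}$. In every round $i\ge2$, the honest nodes account for $x_i-1$ arrivals and need one head fewer. Using also Lemma 10(1), the contribution lies in
$$e^{\pm(R+2)\eta}\,\mu\,\Phi_J\cdot\omega_J\Lambda(\kappa).$$

*(c) It pings another inbox.* By Lemma 10(1) and (2), $\omega_J$ grows by a factor of at most 4. In each round $i\ge2$ only $x_i$ changes, to $x_i-1$, which by (1) costs a factor of at most $1/(1-r)$. The total contribution is non-negative and at most
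$$4(c+1)\,s\,(1-r)^{-(R-1)}\,\omega_J\Lambda(\kappa)\le\frac\epsilon6\,\omega_J\Lambda(\kappa),$$
because $s(1-r)^{-(R-1)}\le(4r/3)^{R-1}\le\delta/3$.

Since $(R+2)\eta\le\epsilon/4$, summing over $J$ gives
$$P_1\le(e^{\epsilon/4}+\epsilon/6)P_0\le e^\epsilon P_0$$
and
$$P_1\ge\mu e^{-\epsilon/4}\big(P_0-\Phi_\bot\omega_\bot\Lambda(0)\big),\tag{2}$$
where the subtracted term is zero if $\Lambda(0)=0$.

We claim that $\Phi_\bot\omega_\bot\Lambda(0)\le\delta P_0$. This is clear if $\Phi_\bot\le\delta$, so suppose $\Lambda(0)>0$ and $\Phi_\bot>\delta$. For $0\le\kappa<m$ and $a=h_i-\kappa$,
$$\frac{N_{a-1}(x_i)}{N_a(x_i)}=\frac{a-1}{x_i-a+1}\cdot\frac{1-r}r\ge\frac{h_i-1}{2(x_i-1)}\cdot\frac{1-r}{r}.$$
Since $e^{-\eta}(1-r)\ge1/2$, Lemma 9 gives
$$\frac{\Lambda(\kappa+1)}{\Lambda(\kappa)}\ge\frac{\Phi_\bot}{(4r)^{R-1}}=\frac{\Phi_\bot}{\delta}>1.$$
Some inbox $j\le c+1$ is honest, and Lemma 10(3) gives $\omega_\bot\le\delta\omega_j$. Therefore $\omega_\bot\Lambda(0)\le\delta\omega_j\Lambda(k_j)\le\delta P_0$, which proves the claim.

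Now (2) yields $P_1\ge(1-\epsilon/16)^2e^{-\epsilon/4}P_0\ge e^{-\epsilon}P_0$. This proves privacy.

### A.4 Cost

Round 1 uses $O_c(W)$ dummies in expectation, and each later round uses at most $(c+1)Y/r$. The bound follows from $1/r=O_c(\epsilon^{-1/(R-1)})$ and $W=O_c(m+R\epsilon^{-1}\ln(2/\epsilon))$.

A client has started by round $i$ with probability $cs+\mu r^{R-i}$. Its expected number of pings is therefore at most $c(R-1)r^{R-1}+1/3<1$. ∎

## Appendix B: Proof of Theorem 5

We use only privacy against single nodes, and all clients have the same fixed input. Put $\epsilon'=e^\epsilon-1$. A client *enters* in the first round in which it sends anything. It *enters at $j$* if a message in that round is addressed to node $j$.

Call a client program *admissible* if, for every bulletin sequence, it produces only message histories that the honest program can produce. Definition 2 continues to hold when the other clients run admissible programs. To see this, fix an outcome, which includes the bulletins and their messages. Their programs affect its probability only through the probability of those messages given those bulletins. This factor is the same with and without the new client.

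### B.1 Compensation requires dummies

**Lemma 11.** *Fix a node $j$, a possible prefix $b=(b_1,\dots,b_i)$, and $S>0$. Let $\tau\in[i,R]$ be a stopping time for the bulletins extending $b$, such that always $\sigma_{\tau-1}\le S$ and $\sigma_{\tau-1}<1$.*

*Let $\mathcal E$ be an event that implies $b$ and is determined by $b_1,\dots,b_\tau$. Suppose that for each bulletin sequence in $\mathcal E$, an honest client shown that sequence enters at $j$ during rounds $i,\dots,\tau$ with probability at least $\pi$.*

*Let $D$ count the dummies sent to $j$ in those rounds, and let $x=1-\theta\in(0,1)$. If*
$$g=\frac{S+\theta\pi-\epsilon'}{S+\epsilon'}>0,$$
*then on the empty dataset $\mathbb E[1_{\mathcal E}\,x^D\mid b]\le g^{-m}$.*

*Proof.* For a population of fewer than $m$ admissible clients, let $P=\Pr[b]$ and $F=\mathbb E[1_{\mathcal E}x^D]$. Assuming $F>0$, we construct one more admissible client that multiplies $F/P$ by at least $g$. Since $F/P\le1$ always holds, $m$ such steps prove the lemma.

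An *entry* $e$ consists of a round $t\le\tau$, bulletins up to round $t$ that are consistent with $b$, and a non-empty multiset of messages. We attach four quantities to it.

- $p(e)$ is the probability that an honest client shown these bulletins enters in round $t$ with this multiset.
- $\chi(e)$ equals 1 if $t\ge i$ and the multiset has a message for $j$, and 0 otherwise.
- $A(e)$ is the contribution to $F$ of the executions with these bulletins.
- $B(e)$ is the same contribution with an extra client that is forced to enter as in $e$ and then continues honestly, conditioned on its history.

If $t=\tau$, then $B(e)=A(e)$, because $D$ and $\mathcal E$ are fixed before the messages of round $\tau$ are delivered.

A client has no effect until it enters. Suppose an extra client uses each entry with probability $p'(e)$ and then continues honestly. It changes $F$ to
$$F+\sum_e p'(e)\big(B(e)-A(e)\big).\tag{3}$$

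Apply privacy to $1_{\mathcal E}x^Z$, where $Z$ counts the messages that $j$ receives in rounds $i,\dots,\tau$ from senders outside the population. Without a new client, $Z=D$. With an honest new client that enters through $e$, we have $Z\ge D+\chi(e)$. Decomposing as in (3),
$$F+\sum_e p(e)\big(x^{\chi(e)}B(e)-A(e)\big)\ge e^{-\epsilon}F\ge(1-\epsilon')F.$$
Now $x^\chi B-A=x^\chi(B-A)-\theta\chi A$. The hypothesis on $\mathcal E$ gives $\sum_ep(e)\chi(e)A(e)\ge\pi F$. Therefore
$$\sum_{e:\,t<\tau}p(e)\,x^{\chi(e)}\big(B(e)-A(e)\big)\ge(\theta\pi-\epsilon')F.\tag{4}$$

Define the extra client by $p'(e)=p(e)x^{\chi(e)}/S$ for entries with $t<\tau$. Along any bulletin sequence these weights sum to at most 1, because $\sigma_{\tau-1}\le S$. If the client has not entered when round $\tau$ begins, or when the bulletins depart from $b$, it follows the honest program conditioned on silence so far. This is possible because $\sigma_{\tau-1}<1$, so the client is admissible.

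By (3) and (4), this client multiplies $F$ by at least $1+(\theta\pi-\epsilon')/S$.

Only entries with $t<i$ affect $\Pr[b]$, and for these $p'=p/S$. By the analogue of (3), the change in $P$ is $1/S$ times the change caused by an honest client. Privacy bounds the latter by $\epsilon'P$. Thus $P$ is multiplied by at most $1+\epsilon'/S$, and $F/P$ by at least $g$. ∎

For $\theta\le1/2$ we have $\ln(1/x)\le2\theta$. Jensen's inequality and $D\ge0$ then turn the lemma into
$$\mathbb E[D\mid\mathcal E]\ge\frac{m\ln g+\ln\Pr[\mathcal E\mid b]}{2\theta}.\tag{5}$$

### B.2 Single rounds

Let $\mathcal D$ be the expected number of dummies on the empty dataset. Define
$$\tilde\sigma_i=\sigma_i+8\ell\epsilon',\qquad\rho_i=\tilde\sigma_i/\tilde\sigma_{i-1},\qquad Q=1/(9\ell\epsilon').$$
By Lemma 3, $\tilde\sigma_1\le1/Q$ and $\prod_{i=2}^R\rho_i\ge Q$.

Fix $i\ge2$ and a possible prefix $b_1,\dots,b_i$ with $\sigma_{i-1}<1$. Take $\tau=i$ and $S=\tilde\sigma_{i-1}$, and let $\mathcal E$ be the prefix itself. Some node $j$ satisfies the hypothesis of Lemma 11 with $\pi=(\rho_i-1)S/\ell$. Since $\epsilon'\le S/(8\ell)$, we get $g\ge\theta\rho_i/(2\ell)$ for $\theta\le1/2$.

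If instead $\sigma_{i-1}=1$, then $\rho_i=1$. Writing $\ln^+=\max\{0,\ln\}$ and summing (5) over the rounds, we obtain
$$\mathcal D\ge\frac m{2\theta}\;\mathbb E\sum_{i=2}^R\ln^+\frac{\theta\rho_i}{2\ell}.\tag{6}$$

Let $\bar\rho=Q^{1/(R-1)}$. For $\epsilon\le1$ we have $\bar\rho\ge\epsilon^{-1/(R-1)}/(18\ell)$.

Suppose $\bar\rho\ge4e\ell$, which for small $\epsilon$ implies $\hat R=R$. Take $\theta=2e\ell/\bar\rho$. The sum in (6) is then at least $R-1$, so
$$\mathcal D\ge\frac{m(R-1)\bar\rho}{4e\ell}=\Omega_\ell\big(m\,\psi(R,\epsilon)\big).$$

If $\bar\rho<4e\ell$, then $\psi(R,\epsilon)=O_\ell(\log(1/\epsilon))$. It remains to prove $\mathcal D=\Omega_\ell(m\log(1/\epsilon))$ for every $R$.

### B.3 Blocks of rounds

Form consecutive blocks of rounds, beginning with round 2. A block opens at round $i$ provided that $\tilde\sigma_{i-1}\le1/2$. It closes at the first $\tau\ge i$ with $\tilde\sigma_\tau\ge2\tilde\sigma_{i-1}$. Such a round exists because $\tilde\sigma_R>1$. Let $K$ be the number of blocks.

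Condition on a prefix $b_1,\dots,b_i$ at which a block opens, and put $S=2\tilde\sigma_{i-1}$. Then $\sigma_{\tau-1}<S\le1$.

Let $\mathcal E_j$ be the event that the block's probability of entry at $j$ is at least $\pi=\tilde\sigma_{i-1}/\ell$. These events cover all continuations of the prefix, so one of them has conditional probability at least $1/\ell$. With $\theta=1/2$,
$$g\ge\frac{16\ell+3}{16\ell+1},\qquad\text{so}\qquad\ln g\ge\frac1{9\ell}.$$
For $m\ge18\ell\ln\ell$, (5) shows that the block contains at least $m/(18\ell^2)$ dummies in conditional expectation. The blocks are disjoint, so
$$\mathcal D\ge\frac{m\,\mathbb E[K]}{18\ell^2}.\tag{7}$$

A block that closes at round $\tau$ multiplies $\tilde\sigma$ by at most $2\rho_\tau$. Together, the blocks raise $\tilde\sigma$ from at most $1/Q$ to more than $1/2$. Hence
$$\ln(Q/2)\le K\ln(8\ell)+\sum_{i=2}^R\ln^+\frac{\rho_i}{4\ell}.$$
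Take expectations, and apply (7) and (6) with $\theta=1/2$. This gives
$$\mathcal D\ge\frac{m\ln(Q/2)}{18\ell^2\ln(8\ell)+1},$$
which completes the proof. ∎

## Appendix C: Proofs of Theorems 6 and 7

### C.1 Proof of Theorem 6

Let $p=c/\ell$. Fix a possible bulletin sequence $b$. By Lemma 3 and averaging, there is a set $C(b)$ of $c$ nodes such that a client shown $b$ enters at a node of $C(b)$ with probability at least $p$.

Fix a set $C$, and run the protocol with $m$ clients coupled as follows. Each client draws a uniform point of $[0,1]$. In each round, the ways of entering at $C$ are assigned intervals of the appropriate lengths from the left end of the unused part of $[0,1]$. The other ways of entering are assigned intervals from the right end. A client enters when its point is covered.

This gives the correct distribution, however the bulletins adapt. If $C(b)=C$, every client whose point is below $p$ has sent a message to $C$.

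Let $Z_C$ count all anonymous messages received by $C$, and let $x=1-\theta\in(0,1)$. The coupling shows that, with $m$ clients,
$$\mathbb E\big[1_{C(b)=C}\,x^{Z_C}\big]\le(1-p\theta)^m.$$
The quantity inside the expectation depends only on the view of $C$. Removing the clients one at a time therefore multiplies the expectation by at most $e^{\epsilon m}$.

With no clients, $Z_C$ is at most the total number $D$ of dummies. Summing over $C$ and applying Jensen's inequality,
$$x^{\mathbb E[D]}\le\mathbb E[x^D]\le2^\ell\big(e^\epsilon(1-p\theta)\big)^m.$$
Since $e^\epsilon(1-p)<1$, we can fix $\theta<1$ with $e^\epsilon(1-p\theta)<1$. Taking logarithms gives $\mathbb E[D]=\Omega(m)$. ∎

### C.2 Proof of Theorem 7

Let $A$ be any set of $c$ nodes and let $B$ be its complement. Both are permitted coalitions. Fix a possible bulletin sequence $b$. Extend it to a transcript $T$ of the bulletins and of all private messages between $A$ and $B$, chosen to have positive probability with no clients.

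Let $x$ and $y$ denote multisets of anonymous messages from $A$ to $B$ and from $B$ to $A$, labelled by round and recipient. Let $f_A(x,y)$ be the probability that $A$, when fed $y$ and $B$'s side of $T$, produces $x$ and its own side of $T$. Define $f_B(x,y)$ in the same way, with $B$ fed $x$ and producing $y$.

The coins of the two sides are independent. With no clients, $(T,x,y)$ therefore has probability $f_A(x,y)f_B(x,y)$. Call $(x,y)$ *feasible* if this is positive. Fix a $y$ of minimum size among all feasible pairs, and let $X=\{x:(x,y)\text{ is feasible}\}$.

Now add one client, which on bulletins $b$ sends the multisets $(v_A,v_B)$ to $A$ and $B$ with probability $p(v)$. For $x\in X$, the probability that $A$ sees $T$, sends $x$, and receives $y$ from outside $A$ becomes
$$f_A(x,y)\sum_{v:\,v_A\subseteq y}p(v)\,f_B(x+v_B,\;y-v_A).$$
By privacy against $A$, the sum is at least $e^{-\epsilon}f_B(x,y)$.

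Consider a positive term of the sum. With positive probability, $B$ sees $T$, receives $x+v_B$, and sends $y-v_A$. By privacy against $B$, this can also happen with no clients, so $(x+v_B,\,y-v_A)$ is feasible. The minimality of $y$ forces $v_A=\emptyset$, and then $x+v_B\in X$. Therefore
$$e^{-\epsilon}f_B(x,y)\le\Pr[v_A=\emptyset]\cdot\sup_{x'\in X}f_B(x',y).$$
Taking the supremum over $x\in X$ gives $\Pr[v_A=\emptyset]\ge e^{-\epsilon}$.

This holds for every $A$ with the same $b$. By Lemma 3, the client always sends a message, so the average of $\Pr[v_A=\emptyset]$ over $A$ is at most $1-c/\ell$. Hence $\epsilon\ge\epsilon_0$. ∎
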